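# A Sharp Transportation Formula for Riemannian Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a subgradient whose linearization error at another point is $e$ is an $e$-subgradient there. The known Riemannian versions of this formula add a curvature remainder that does not vanish with $e$. We prove that a parallelly transported subgradient is always an $O(1/\ln(1/e))$-subgradient, and we determine the worst case. On negatively curved Hadamard manifolds and on symmetric spaces of non-compact type, we find the exact asymptotic constant, which is given by a curvature integral along the transporting geodesic. On the unit sphere, the exact order for transport over a distance $d$ is $e^{d^2/\pi^2}/\ln(1/e)$. As a consequence, the Riemannian convex bundle method converges in objective value with its curvature remainders deleted, while its stopping test then certifies only logarithmic accuracy.

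## 1 Introduction

Bundle methods for non-smooth optimization reuse subgradients that were computed at earlier points. On a Riemannian manifold, these subgradients must first be moved to the current tangent space, usually by parallel transport. One therefore needs to know how much information survives the move.

We consider a geodesically convex function $f$, points $p,q\in\operatorname{dom}f$, and a subgradient $X\in\partial f(q)$. Its *linearization error* at $p$ is

$$e=f(p)-f(q)-\langle X,\log_q p\rangle\ \ge 0. \tag{1.1}$$

In the Euclidean case, the *transportation formula* states that $X\in\partial_\varepsilon f(p)$ if and only if $\varepsilon\ge e$; see [7, Section XI.4.2]. It underlies the dual form of bundle methods [5, Chapter 6.7].

On manifolds, a proximal bundle method for locally Lipschitz functions was developed in [8]. For convex functions, Bergmann, Herzog and Jasa [3] adapted a Hessian estimate from [1] to show that the parallel transport of $X$ lies in $\partial_{e+r}f(p)$. Here $r=\varrho\,\|X\|\operatorname{dist}(p,q)$, and $\varrho$ depends on curvature bounds and on the diameter of $\operatorname{dom}f$. Their Riemannian convex bundle method (RCBM) adds this remainder to every linearization error. Díaz, Grimmer and McPherson [4, Lemma 3.1] obtain a local inequality on Hadamard manifolds, with a shift that is quadratic in the radius of a ball about $p$ containing $q$, and derive complexity bounds from it. For fixed $p$ and $q$, neither correction tends to zero with $e$.

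The closest result without a correction comes from convex geometry. Lytchak and Petrunin [10, Lemma 2.1], building on [2, 12], show that the tangent cones of a closed convex set are parallel along any open geodesic in the set. Applied to an epigraph, this essentially settles the case $e=0$. It gives no estimate for $e>0$.

### Contributions

We ask what the linearization error *alone* says about a transported subgradient. To measure this, let $\operatorname{dom}f$ be a ball of radius $R$ about $p$, and let $d=\operatorname{dist}(p,q)<R$. Denote by $\varepsilon_*(e)$ the smallest $\varepsilon$ that works for all $1$-Lipschitz convex $f$ and all subgradients with error at most $e$. For the three model geometries, the answer as $e\to0$ is

$$
\varepsilon_*(e)=
\begin{cases}
e & \text{in Euclidean space},\\[4pt]
\bigl(1+o(1)\bigr)\,\dfrac{R\,d^2}{4\ln(1/e)} & \text{in hyperbolic space},\\[10pt]
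\Theta\Bigl(\dfrac{e^{\,d^2/\pi^2}}{\ln(1/e)}\Bigr) & \text{on the unit sphere, } R<\pi/2.
\end{cases}
$$

Here and below, $e$ never denotes Euler's number.

Our general bound uses a finite version of the halving construction in [2, 10, 12], which is a relative of Schild's ladder [6]. The sharp bounds require barrier arguments, in which convex functions are treated as subsolutions in the spirit of [11], together with explicit extremal functions. The constant $1/4$ was suggested by an analogy with the Li–Yau Harnack inequality [9].

In summary, we

- prove a non-asymptotic transportation formula for arbitrary convex functions under curvature bounds in Theorem 3.4;
- find the exact constant for negatively curved and for symmetric Hadamard manifolds in Theorem 4.1;
- find the exact order on the sphere in Theorem 5.1;
- show that the RCBM converges in objective value without remainders in Theorem 6.1, and that the resulting optimality certificate is sharp in Proposition 6.3.

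### Organization

Section 2 fixes the notation. Section 3 contains the general formula. Sections 4 and 5 treat Hadamard manifolds and the sphere, respectively. Section 6 gives the consequences for the bundle method, and Section 7 concludes. Two Hessian computations are deferred to Appendix A.

## 2 Preliminaries

Let $\mathcal M$ be a complete smooth Riemannian manifold of dimension $n\ge2$. Its curvature tensor $\mathrm{Rm}$ is normalized so that $K(U,V)=\langle \mathrm{Rm}(U,V)V,U\rangle$ for orthonormal $U,V$. We write $\exp_p$ and $\log_p$ for the Riemannian exponential and logarithm, and $\exp$ and $\ln$ for the scalar functions. Parallel transport along the minimal geodesic from $q$ to $p$ is denoted by $\mathrm P_{p\leftarrow q}$. An inequality $\operatorname{Hess}F\ge c$ means $\operatorname{Hess}F(V,V)\ge c\|V\|^2$ for all $V$.

A set is *strongly convex* if any two of its points are joined by a unique minimal geodesic, and this geodesic stays in the set. A function with strongly convex domain is *convex* if it is convex along these geodesics. For $\varepsilon\ge0$, we set

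$$\partial_\varepsilon f(p)=\{Y\in T_p\mathcal M : f(x)\ge f(p)+\langle Y,\log_px\rangle-\varepsilon\ \text{ for all }x\in\operatorname{dom}f\}$$

and $\partial f=\partial_0f$. In the interior of its domain, a convex function is locally Lipschitz and has subgradients [13].

We use two standard tests involving touching functions.

**Lemma 2.1.**

1. Let $c$ be a smooth curve, and let $f$ be convex and $1$-Lipschitz near $c(0)$. If $\varphi$ is smooth and $f\circ c-\varphi$ has a local maximum at $0$, then $\varphi''(0)\ge-\|\nabla_{\dot c}\dot c(0)\|$.
2. Let $f$ be continuous on a strongly convex set. Suppose that at each point $x_0$, some $C^2$ function touches $f$ locally from below and has positive semidefinite Hessian at $x_0$. Then $f$ is convex.

*Proof.* (1) At time $s$, the geodesic with initial velocity $\dot c(0)$ has distance $\frac12s^2\|\nabla_{\dot c}\dot c(0)\|+o(s^2)$ from $c(s)$. Hence

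$$f(c(s))+f(c(-s))-2f(c(0))\ge-s^2\|\nabla_{\dot c}\dot c(0)\|-o(s^2).$$

The second difference of $\varphi$ is at least as large.

(2) Suppose $f$ is not convex along a geodesic $c$. Then for some affine function $l$ and some $\nu>0$, the function $f(c(s))-l(s)+\nu s^2$ has an interior maximum. The touching function at that point has second derivative at most $-2\nu$ along $c$, a contradiction. ∎

## 3 Transport of Subgradients

This section uses the following hypotheses, which do not include Lipschitz continuity.

**Assumption 3.1.**

1. $\operatorname{dom}f$ is strongly convex with diameter $\delta<\infty$, and $f$ is convex on it.
2. On $\operatorname{dom}f$, the sectional curvature lies in $[\omega,\Omega]$. If $\Omega>0$, then $\delta<\pi/\sqrt\Omega$.

Let $p,q\in\operatorname{dom}f$ have distance $d>0$, and let $\gamma$ be the unit-speed minimal geodesic with $\gamma(0)=p$ and $\gamma(d)=q$. **We identify all tangent spaces along $\gamma$ by parallel transport.** Thus $v=\dot\gamma$ is a constant vector, and $\mathrm P_{p\leftarrow q}X$ is simply $X$. The component of a vector $Z$ orthogonal to $v$ is written $Z^\perp$.

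Let $X\in\partial f(q)$ have linearization error at most $e$ at $p$, and put $\ell(t)=f(q)+(t-d)\langle X,v\rangle$. Since $f(p)\le\ell(0)+e$ and $f(q)=\ell(d)$, convexity gives

$$f(\gamma(t))\le\ell(t)+e\qquad\text{for }0\le t\le d. \tag{3.1}$$

For $x\in\operatorname{dom}f$ and $u=\log_px$, define the *defect*

$$\Delta(u)=\langle X,u\rangle-f(x)+f(p).$$

Then $\mathrm P_{p\leftarrow q}X\in\partial_\varepsilon f(p)$ means that all defects are at most $\varepsilon$.

We recall the Hessian comparison estimate used in [1] and [3, Appendix A]. Let $x,z\in\operatorname{dom}f$ have distance $s$. The function $\frac12\operatorname{dist}^2(\cdot,x)$ is smooth near $z$, with gradient $-\log_zx$. Its Hessian $\mathcal H$ fixes $\log_zx$ and satisfies

$$\|\mathcal H-\mathrm{id}\|\le\varrho(s):=\max\{\zeta_1(s)-1,\ 1-\zeta_2(s)\}.$$

Here $\zeta_1(s)=\sqrt{-\omega}\,s\coth(\sqrt{-\omega}\,s)$ if $\omega<0$, and $\zeta_2(s)=\sqrt\Omega\,s\cot(\sqrt\Omega\,s)$ if $\Omega>0$. In the remaining cases these functions equal $1$. We set

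$$\Lambda=\sup_{0<s\le\delta}\varrho(s)/s^2<\infty .$$

The first lemma sharpens this estimate for points close to $\gamma$.

**Lemma 3.2.** For $x\in\operatorname{dom}f$, the function $Z(t)=\log_{\gamma(t)}x$ satisfies

$$\|Z'+v\|\le\Lambda\|Z\|\,\|Z^\perp\|\qquad\text{and}\qquad|\langle Z'+v,v\rangle|\le\Lambda\|Z^\perp\|^2 .$$

*Proof.* We have $Z'+v=(\mathrm{id}-\mathcal H)v$, which vanishes if $Z=0$. Otherwise, let $\tilde v$ be the component of $v$ orthogonal to $Z$. The symmetric operator $\mathrm{id}-\mathcal H$ annihilates $Z$, so the two left-hand sides are at most $\Lambda\|Z\|^2\|\tilde v\|$ and $\Lambda\|Z\|^2\|\tilde v\|^2$. Finally, $\|Z\|\|\tilde v\|=\|Z^\perp\|$. ∎

Next we carry a test point from $p$ to $q$ by repeatedly taking midpoints with points of $\gamma$. More steps reduce the curvature error, but each step doubles the linearization error.

**Lemma 3.3.** Let $N\ge1$ be an integer and $b=4\Lambda d\delta/N$. For every $x\in\operatorname{dom}f$ and $u=\log_px$,

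$$\Delta(u)\le2^{N-1}e+(\exp(b)-1)\,\|X\|\,\|u\|, \tag{3.2}$$

$$\Delta(u)\le2^{N-1}e+(\exp(b)-1)\,\|X^\perp\|\,\|u\|+\frac{2\Lambda d}N\exp(2b)\,\|X\|\,\|u\|^2. \tag{3.3}$$

*Proof.* Let $h=d/N$, $t_i=ih$, $x_0=x$ and $s_0=0$. For $1\le i\le N-1$, let $x_i$ be the midpoint of $x_{i-1}$ and $\gamma(t_i)$, and let $s_i=(s_{i-1}+t_i)/2$. By convexity and (3.1), the numbers $D_i=f(x_i)-\ell(s_i)-e$ satisfy

$$D_0\le f(x)-f(p)\qquad\text{and}\qquad D_i\le D_{i-1}/2 .$$

Put $Z_i(t)=\log_{\gamma(t)}x_i$ and

$$W(t)=2^i\bigl(Z_i(t)+(t-s_i)v\bigr)\qquad\text{for }t\in[t_i,t_{i+1}].$$

This function is continuous, because $Z_i(t_i)=Z_{i-1}(t_i)/2$ and $t_i-s_i=(t_i-s_{i-1})/2$. Moreover, $W(0)=u$. The subgradient inequality at $q$ reads

$$f(x_{N-1})\ge\ell(s_{N-1})+2^{1-N}\langle X,W(d)\rangle .$$

Combining it with $D_{N-1}\le2^{1-N}(f(x)-f(p))$ yields

$$\Delta(u)\le2^{N-1}e+\langle X,u-W(d)\rangle. \tag{3.4}$$

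By induction, $\|Z_i(t_i)\|\le2^{-i}\delta+h$, and so $\|Z_i\|\le2^{-i}\delta+2h$ on $[t_i,t_{i+1}]$. Therefore

$$\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\|Z_i\|\,\mathrm dt\le2h\delta+2hd\le4h\delta .$$

Lemma 3.2 gives $\|W'\|\le\Lambda\|Z_i\|\|W\|$. By Gronwall's inequality,

$$\|W\|\le\exp(b)\|u\|\qquad\text{and}\qquad\|W(d)-u\|\le(\exp(b)-1)\|u\| ,$$

which proves (3.2). Lemma 3.2 also gives $|\langle W',v\rangle|\le2^{-i}\Lambda\|W\|^2$, and hence

$$|\langle W(d)-u,v\rangle|\le2h\Lambda\exp(2b)\|u\|^2 .$$

Splitting $X$ in (3.4) into its normal and tangential parts proves (3.3). ∎

We can now state the general transportation formula.

**Theorem 3.4.** Let Assumption 3.1 hold, and let $X\in\partial f(q)$ have linearization error $e$ at $p$. Then $\mathrm P_{p\leftarrow q}X\in\partial_\varepsilon f(p)$ for

$$\varepsilon=\inf_{N\ge1}\Bigl\{2^{N-1}e+\delta\|X\|\bigl(\exp(4\Lambda d\delta/N)-1\bigr)\Bigr\},$$

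where $N$ ranges over the integers. In particular, $\mathrm P_{p\leftarrow q}X\in\partial f(p)$ if and only if $e=0$.

*Proof.* The first claim follows from (3.2), and the infimum vanishes if $e=0$. Conversely, the defect at $x=q$ equals $e$. ∎

For $\Lambda=0$ this is the Euclidean formula. Since the bound for fixed $N$ is affine in $e$, it passes to convex combinations.

**Corollary 3.5.** Let Assumption 3.1 hold. Let finitely many $X_j\in\partial f(q_j)$ have norm at most $L$ and linearization errors $e_j$ at $p$. For convex weights $\lambda_j$, put

$$g=\sum_j\lambda_j\mathrm P_{p\leftarrow q_j}X_j,\qquad\bar e=\sum_j\lambda_je_j .$$

Then, for every integer $N\ge1$, we have $g\in\partial_\varepsilon f(p)$ with

$$\varepsilon=2^{N-1}\bar e+L\delta\bigl(\exp(4\Lambda\delta^2/N)-1\bigr).$$

If $0<\bar e\le L\delta/2$, one can take $\varepsilon=CL\delta/\ln(L\delta/\bar e)$, where $C$ depends only on $\Lambda\delta^2$.

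*Proof.* Average the inequalities (3.2), which are trivial when $q_j=p$. For the last claim, choose $N=\lceil\ln(L\delta/\bar e)/\ln4\rceil$. ∎

The next two sections determine how far this logarithmic bound can be improved. There, $\mathcal M$ is a Hadamard manifold or the unit sphere, and $B$ is the closed ball of radius $R>d$ about $p$. On the sphere we require $R<\pi/2$. Assumption 3.1 then holds for every convex function with domain $B$.

**Definition 3.6.** A pair $(f,X)$ is *$e$-admissible* if $f$ is convex and $1$-Lipschitz on $\operatorname{dom}f=B$, and $X\in\partial f(q)$ has linearization error at most $e$ at $p$. The *transport modulus* $\varepsilon_*(e)$ is the supremum of $\Delta(u)$ over all $e$-admissible pairs and all $\|u\|\le R$.

Admissible pairs satisfy $\|X\|\le1$. From now on, constants may depend on $\mathcal M$, $p$, $q$ and $R$, but not on $e$, $f$, $X$ or $u$. Both of our extremal constructions use the function

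$$k_\eta(y)=(y+\eta)\ln(1+y/\eta)-y,\qquad y\ge0,\quad\eta>0 .$$

It satisfies $k_\eta(0)=0$, $k_\eta'(y)=\ln(1+y/\eta)$ and $k_\eta''(y)=1/(y+\eta)$. As $\eta\to0$, we have $k_\eta(R)=R\ln(1/\eta)+O(1)$.

## 4 The Transport Modulus on Hadamard Manifolds

Let $\mathcal M$ be a Hadamard manifold, and extend $\gamma$ to a line. The operators $A(t)w=-\mathrm{Rm}_{\gamma(t)}(w,v)v$ are symmetric and positive semidefinite, and they annihilate $v$. For unit vectors $\theta\perp v$, put

$$\kappa(t,\theta)=\langle A(t)\theta,\theta\rangle=-K_{\gamma(t)}(\theta,v),\qquad\mathcal A=\max_{\theta}\int_0^d\sqrt{\kappa(t,\theta)}\,\mathrm dt .$$

**Theorem 4.1.** On every Hadamard manifold,

$$\limsup_{e\to0}\ \ln(1/e)\,\varepsilon_*(e)\le\frac{R\mathcal A^2}4 .$$

Suppose that $\mathcal A=0$, or that the maximum defining $\mathcal A$ is attained at a vector $E$ with $\kappa(t,E)>0$ for $|t|\le R$. Then

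$$\lim_{e\to0}\ \ln(1/e)\,\varepsilon_*(e)=\frac{R\mathcal A^2}4 .$$

The additional hypothesis holds whenever the curvature is negative. It also holds on symmetric spaces, where $A$ is constant and $\mathcal A=d\|A\|^{1/2}$. In hyperbolic space, $\mathcal A=d$. For positive definite matrices with the affine-invariant metric, $\mathcal A$ is half the logarithm of the condition number of $p^{-1/2}qp^{-1/2}$.

### 4.1 The Upper Bound

We restrict $f$ to a thin strip along $\gamma$. The strip is twisted so that certain coordinate lines are almost geodesic, which makes $f$ an approximate subsolution of a linear equation.

**Lemma 4.2.** Let $a\colon[0,d]\to(0,\infty)$ be smooth with $\int_0^d\mathrm dt/a=1$. Let $\vartheta'>1/2$ and $\tau=\vartheta'/\ln(1/e)$. As $e\to0$,

$$\Delta(u)\le\frac\tau2\int_0^da(t)\langle A(t)u,X\rangle\,\mathrm dt+o(\tau),$$

uniformly over $e$-admissible pairs and $\|u\|\le R$.

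*Proof.* Constants in this proof may also depend on $a$ and $\vartheta'$. On the rectangle $[0,d]\times[0,\tau^2]$, define

$$U(t)=u-\frac\tau2\int_0^ta(s)A(s)u\,\mathrm ds,\qquad\Sigma(t,y)=\exp_{\gamma(t)}\bigl(yU(t)\bigr).$$

For small $\tau$, we have $\|U\|\le2R$, and $\Sigma$ takes values in the interior of $B$.

*Step 1: a differential inequality.* At $y=0$ we have $\nabla_t\Sigma_t=0$ and $\nabla_y\nabla_t\Sigma_t=U''+\mathrm{Rm}(U,v)v$. Taylor expansion in $y$ gives

$$\nabla_t\Sigma_t=y(U''-AU)+O(y^2),\qquad\nabla_t\Sigma_y=U'+O(y),\qquad\nabla_y\Sigma_y=0 .$$

At an interior point $(t,y)$, consider the curve $c(s)=\Sigma(t-\tau a(t)s,\ y+ys)$. Its acceleration at $s=0$ is

$$\tau^2a^2\nabla_t\Sigma_t-2\tau ay\nabla_t\Sigma_y=-\tau^2a^2yAu+\tau^2a^2yAu+O(\tau^3y+\tau y^2).$$

The leading terms cancel. Since $y\le\tau^2$, the acceleration has norm at most $C_0\tau^3y$ for some constant $C_0$. Define

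$$\mathcal L=\tau^2a^2\partial_t^2-2\tau ay\,\partial_t\partial_y+y^2\partial_y^2 .$$

By Lemma 2.1(1), if $\Phi$ is smooth in the interior of the rectangle, then

$$\mathcal L\Phi\ge-C_0\tau^3y\quad\text{at every interior maximum of }f\circ\Sigma-\Phi. \tag{4.1}$$

*Step 2: a barrier.* Let $T(t)=\int_0^t\mathrm ds/a$. Direct calculation gives $\mathcal L(yT)=-\tau y(2+\tau a')$ and

$$\mathcal L\bigl(y^\alpha\exp(\beta T/\tau)\bigr)=\bigl[(\alpha-\beta)^2-\alpha-\tau\beta a'\bigr]\,y^\alpha\exp(\beta T/\tau). \tag{4.2}$$

Fix $\vartheta\in(1/2,\vartheta')$. Because $\vartheta>1/2$, there is $\nu>0$ with $(1+\nu-\vartheta\nu)^2<1+\nu$. For small $\tau$, the bracket in (4.2) is therefore negative for both $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(1+\nu,\vartheta\nu)$.

Let $\sigma=f(\exp_pu)-f(p)$, so that $|\sigma|\le R$, and put

$$\Phi=\ell(t)+e+\sigma y+(C_0+1)\tau^2yT+3Ry\Bigl[\exp\Bigl(\frac{T-1}\tau\Bigr)+\Bigl(\frac y{\tau^2}\exp\frac{\vartheta T}\tau\Bigr)^{\nu}\Bigr].$$

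Then $\mathcal L\Phi\le-(C_0+1)\tau^3y$ for small $\tau$. By (4.1), $f\circ\Sigma-\Phi$ attains its maximum on the boundary of the rectangle. We check that $f\circ\Sigma\le\Phi$ there.

- For $y=0$, this is (3.1).
- For $t=0$, convexity gives $f(\exp_p(yu))\le f(p)+\sigma y\le\Phi$.
- For $t=d$ or $y=\tau^2$, the square bracket in $\Phi$ is at least $1$. Lipschitz continuity and (3.1) give $f\circ\Sigma\le\ell+e+2Ry\le\Phi$.

Thus $f\circ\Sigma\le\Phi$ on the whole rectangle.

*Step 3: evaluation near $q$.* Define $t_*$ and $y_*$ by

$$T(t_*)=1-2\tau\ln(1/\tau),\qquad y_*=\tau^{2+2/\nu}\exp(-\vartheta/\tau),$$

and let $z=\Sigma(t_*,y_*)$. At this point the square bracket in $\Phi$ is at most $2\tau^2$, so

$$f(z)\le\ell(t_*)+e+y_*\bigl(\sigma+O(\tau^2)\bigr).$$

Both $d-t_*$ and the norm of $Z(t)=\log_{\gamma(t)}z$ on $[t_*,d]$ are $O(\tau\ln(1/\tau))$. Apply Lemma 3.2 and Gronwall's inequality to $Z(t)+(t-t_*)v$, which equals $y_*U(t_*)$ at $t_*$. Since $U(t_*)=U(d)+o(\tau)$, we obtain

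$$\log_qz=(t_*-d)v+y_*\bigl(U(d)+o(\tau)\bigr).$$

The subgradient inequality at $q$ now yields $\langle X,U(d)\rangle\le\sigma+e/y_*+o(\tau)$. Finally,

$$e/y_*=\tau^{-2-2/\nu}\exp\bigl(-(\vartheta'-\vartheta)/\tau\bigr)=o(\tau).$$

Inserting the definition of $U(d)$ proves the lemma. ∎

*Proof of the upper bound in Theorem 4.1.* Choose $e_k\to0$, $e_k$-admissible pairs $(f_k,X_k)$, and vectors $u_k$ that realize the limit superior. After passing to a subsequence, $X_k\to X$ and $u_k\to u$. For $s>0$, put

$$w_s(t)=\bigl(\langle A(t)u,X\rangle^2+s\bigr)^{1/4},\qquad a=\frac1{w_s}\int_0^dw_s\,\mathrm dt .$$

Lemma 4.2 bounds the limit superior by $\frac{\vartheta'}2\bigl(\int_0^dw_s\,\mathrm dt\bigr)^2$. Let $s\to0$ and $\vartheta'\to1/2$. Two applications of the Cauchy–Schwarz inequality then give the bound

$$\frac14\Bigl(\int_0^d|\langle Au,X\rangle|^{1/2}\,\mathrm dt\Bigr)^2\le\frac14\int_0^d\langle Au,u\rangle^{1/2}\,\mathrm dt\int_0^d\langle AX,X\rangle^{1/2}\,\mathrm dt\le\frac{R\mathcal A^2}4 .\qquad∎$$

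### 4.2 The Lower Bound

We may assume $\mathcal A>0$. The extremal functions are perturbations of the distance to the line $\gamma$.

**Lemma 4.3.** Let $E$ be as in Theorem 4.1, and let $\vartheta\in(0,1)$. For all small $e>0$, there is a convex function $f$ on $B$ with Lipschitz constant $1+o(1)$ such that $E\in\partial f(q)$, the linearization error of $E$ at $p$ is $f(p)-f(q)=e$, and

$$f(\exp_p(RE))-f(p)=R-\bigl(1+o(1)\bigr)\frac{\vartheta^2R\mathcal A^2}{4\ln(1/e)} .$$

*Proof.* We use the global Fermi coordinates $(t,w)\mapsto\exp_{\gamma(t)}w$ with $w\perp v$, and write $y=\|w\|$ and $\theta=w/y$. The function $y$ is the distance to $\gamma$ and is convex. The function $t$ is $1$-Lipschitz. On $B$ we have $|t|\le R$ and $y\le R$.

Choose a smooth function $\chi(\theta)\in[0,1]$ with $\chi(E)=1$. Take its support so small that $\kappa(t,\theta)>\vartheta^2\kappa(t,E)$ for $\theta\in\operatorname{supp}\chi$ and $|t|\le R$. Put

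$$\phi(t,\theta)=\vartheta\,\chi(\theta)\int_t^d\sqrt{\kappa(s,E)}\,\mathrm ds .$$

Then $\phi(d,\cdot)=0$ and $\phi(0,E)=\vartheta\mathcal A$. Moreover, $\phi_t^2<\kappa$ for $\theta\in\operatorname{supp}\chi$ and $|t|\le R$. Let $C_2$ be the maximum of $\phi_t^2$ on this set, and let

$$\eta=\frac e{C_2d^2},\qquad\tau=\frac{\vartheta\mathcal A}{2\ln(1/\eta)} .$$

With a constant $M$ to be chosen, define

$$f=y-\tau\,y\phi+\tau^2\bigl(k_\eta(y)+My^2\bigr)+C_2\eta\operatorname{dist}^2(\cdot,q).$$

*Convexity away from $\gamma$.* Near a point with $\theta\notin\operatorname{supp}\chi$, the function $f$ is a sum of convex functions. So let $\theta\in\operatorname{supp}\chi$. Write a tangent vector $V$ in coordinates as $(a,\ b\theta+y\zeta)$ with $\zeta\perp\theta,v$, and put $r^2=a^2+\|\zeta\|^2$. Lemma A.1 gives

$$\operatorname{Hess}y(V,V)=y\,Q(a,\zeta),\qquad|\operatorname{Hess}(y\phi)(V,V)-2\phi_tab|\le C_1y(r^2+r|b|).$$

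Here $Q$ is a positive definite quadratic form that depends continuously on $(t,\theta,y)$ up to $y=0$, where it equals $\kappa a^2+\|\zeta\|^2$. Since $\operatorname{Hess}\operatorname{dist}^2(\cdot,q)(V,V)\ge2\|V\|^2\ge2a^2$, we get

$$\operatorname{Hess}f(V,V)\ge yQ-2\tau|\phi_tab|-C_1\tau y(r^2+r|b|)+\tau^2b^2\Bigl(\frac1{y+\eta}+2M\Bigr)+2C_2\eta a^2 .$$

Young's inequality gives

$$2\tau|\phi_tab|\le\tau^2b^2\Bigl(\frac1{y+\eta}+M\Bigr)+\phi_t^2a^2\Bigl(\frac y{1+My}+\eta\Bigr),$$

$$C_1\tau yr|b|\le M\tau^2b^2+\frac{C_1^2R}{4M}\,yr^2 .$$

Therefore

$$\operatorname{Hess}f(V,V)\ge y\Bigl[Q-\frac{\phi_t^2a^2}{1+My}-\Bigl(C_1\tau+\frac{C_1^2R}{4M}\Bigr)r^2\Bigr].$$

By compactness and $\phi_t^2<\kappa$, there are $c,y_0>0$ such that $Q\ge cr^2$ for $y\le R$ and $Q-\phi_t^2a^2\ge cr^2$ for $y\le y_0$. Fix $M$ so large that

$$\frac{C_2}{1+My_0}+\frac{C_1^2R}{4M}\le\frac c2 .$$

The square bracket is then nonnegative as soon as $C_1\tau\le c/2$.

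*Convexity across $\gamma$.* On $\gamma$, only the last term of $f$ remains, and it is convex. Any other geodesic meets $\gamma$ at most once. For small $\tau$, the term $y(1-\tau\phi)$ is nonnegative and vanishes at the crossing, so its derivative jumps upward there. The other terms are $C^1$. Hence $f$ is convex on $B$.

*The remaining claims.* The Lipschitz constant of $f$ is $1+O(\tau)$, because $\tau^2k_\eta'=O(\tau)$ on $[0,R]$. Since $\phi(d,\cdot)=0$, the directional derivative of $f$ at $q$ is $V\mapsto\|V^\perp\|$. Thus $E\in\partial f(q)$, with linearization error $f(p)-f(q)=C_2\eta d^2=e$. Finally,

$$f(\exp_p(RE))-f(p)=R\bigl(1-\tau\vartheta\mathcal A+\tau^2\ln(1/\eta)\bigr)+O(\tau^2),$$

and our choice of $\tau$ gives the stated value. ∎

*Proof of the lower bound in Theorem 4.1.* Dividing $f$ and $E$ by the Lipschitz constant of $f$, which is at least $1$, gives an $e$-admissible pair. Its defect at $u=RE$ is $(1+o(1))\,\vartheta^2R\mathcal A^2/(4\ln(1/e))$. Let $\vartheta\to1$. ∎

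## 5 The Transport Modulus on the Sphere

Let $\mathcal M=\mathcal S^n\subset\mathbb R^{n+1}$ be the unit sphere, and let $0<d<R<\pi/2$. Put

$$\mu=\frac{d^2}{\pi^2}\in\Bigl(0,\frac14\Bigr),\qquad\alpha=\frac1{1-\mu}\in\Bigl(1,\frac43\Bigr),$$

so that $\alpha-1=\alpha\mu$.

**Theorem 5.1.** There are constants $c,C>0$ such that, for all small $e>0$,

$$c\,\frac{e^{\mu}}{\ln(1/e)}\le\varepsilon_*(e)\le C\,\frac{e^{\mu}}{\ln(1/e)} .$$

### 5.1 The Upper Bound

On the sphere, a small linearization error forces the subgradient to be almost tangent to $\gamma$.

**Lemma 5.2.** For small $e>0$, every $e$-admissible pair satisfies $\|X^\perp\|\le Ce^\mu$.

*Proof.* Assume $X^\perp\ne0$, and regard $E=X^\perp/\|X^\perp\|$ as a vector in $\mathbb R^{n+1}$. Put

$$x(t,z)=\frac{\gamma(t)+zE}{\sqrt{1+z^2}} .$$

If $z''=-z$, then $P(t)=\gamma(t)+z(t)E$ solves $P''=-P$, so $t\mapsto x(t,z(t))$ traces a great circle. Since $P\wedge P'$ is constant, its arc length $s$ satisfies $\mathrm dt/\mathrm ds=\text{const}\cdot(1+z^2)$. The second derivative of a function $\Phi$ with respect to $s$ therefore has the sign of

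$$\Phi''+\frac{2zz'}{1+z^2}\,\Phi', \tag{5.1}$$

where primes denote total derivatives in $t$.

Let $\phi(t)=\sin(\pi t/d)$, $\xi=z/\phi$ and $G(\xi)=\xi^\alpha-\xi^2$. Fix $\xi_0\in(0,R-d)$ with $\xi_0^\alpha\le\mu/2$. Then fix $C_0>2\pi/d$ with $C_0G(\xi_0)\ge\xi_0$. We claim that, on the lens $0\le t\le d$, $0\le z\le\xi_0\phi(t)$,

$$f(x(t,z))\le\Phi:=\ell(t)+e+C_0\,\phi\,G(\xi).$$

The term $\phi\,G(\xi)$ extends continuously by zero to the two tips. On the boundary of the lens, the claim follows from (3.1) and Lipschitz continuity.

At an interior point, choose the great circle with $\xi'=0$ there. Then $z'=\phi'\xi$. From $\phi''=-\phi/\mu$ and $z''=-z$, we get $\xi''=(1/\mu-1)\xi$. Hence

$$(\phi G)''=\phi\Bigl[-\frac G\mu+\Bigl(\frac1\mu-1\Bigr)\xi\,\frac{\mathrm dG}{\mathrm d\xi}\Bigr]=-\Bigl(\frac1\mu-2\Bigr)\phi\xi^2\le-2\phi\xi^2 .$$

Using $|\ell'|\le1$ and $|\phi'|\le\pi/d$, we see that (5.1) is at most

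$$2\phi\xi^2\bigl(-C_0+\pi/d+C_0G/\mu\bigr)<0 .$$

By Lemma 2.1(1), $f-\Phi$ has no interior maximum, which proves the claim.

We now evaluate at $t=d/2$, where

$$\log_qx(d/2,z)=-\frac d2\,v+\frac{d/2}{\sin(d/2)}\,zE+O(z^2).$$

The claim and the subgradient inequality at $q$ give $z\|X^\perp\|\le e+Cz^\alpha$ for small $z>0$. Take $z=e^{1/\alpha}$. ∎

*Proof of the upper bound in Theorem 5.1.* For $s\in(0,1]$, convexity gives $\Delta(u)\le\Delta(su)/s$. By (3.3) and Lemma 5.2,

$$\Delta(u)\le\frac{2^{N-1}e}s+\frac{C(e^\mu+s)}N .$$

Choose $s=e^\mu$ and $N=\lceil\ln(1/e)/\ln16\rceil$. The first term is at most $e^{3/4-\mu}\le e^{1/2}$, which is negligible compared with the second. ∎

### 5.2 The Lower Bound

Let $E\in\mathbb R^{n+1}$ be a unit vector orthogonal to $p$ and $q$. Put

$$y(x)=\langle x,E\rangle,\qquad y_+=\max\{y,0\},\qquad x_*=\exp_p(-RE).$$

We have $\operatorname{Hess}y=-y\,\mathrm{id}$.

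The signed distance from the great sphere $\{y=0\}$ is convex where $y<0$. On that side we can imitate Lemma 4.3. On the other side, convexity has to be restored by a function that grows like $y^\alpha$. The next lemma provides the pieces for this.

Let $o=\gamma(d/2)$. Define $\phi(x)=\cos(\pi\operatorname{dist}(x,o)/d)$ if $\operatorname{dist}(x,o)<d/2$, and $\phi(x)=0$ otherwise. Put

$$F=y^\alpha\phi^{1-\alpha}\ \text{ on }\{0<y<\phi\},\qquad F=y_+\ \text{ elsewhere}.$$

**Lemma 5.3.**

1. $F$ is Lipschitz, and $\operatorname{Hess}F\ge0$ on $\{0<y<\phi\}$.
2. There is a smooth function $H$ on $B$ with $\operatorname{Hess}H\ge c_0>0$, with $H\le0$ at $p$, $q$ and $x_*$, and with $H\ge2y$ on $\{y>0,\ y\ge\phi\}$.

*Proof.* (1) As a function of $(y,\phi)$, $F$ is continuous and piecewise smooth with bounded gradient. Hence it is Lipschitz.

At distance $s<d/2$ from $o$, the eigenvalues of $\operatorname{Hess}\phi$ are $-\phi/\mu$ and $-\frac\pi d\sin(\pi s/d)\cot s$. Since $\tan(\pi s/d)\ge\frac\pi d\tan s$, we have $\operatorname{Hess}\phi\le-\phi/\mu$. The function $(y,\phi)\mapsto y^\alpha\phi^{1-\alpha}$ is convex and decreases in $\phi$. The chain rule thus gives

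$$\operatorname{Hess}F\ge\bigl(-\alpha+(\alpha-1)/\mu\bigr)F=0 .$$

(2) Use the gnomonic chart $w=x/\langle x,p\rangle-p$, and put

$$Q(x)=\frac{1-\langle x,o\rangle^2/\cos^2(d/2)}{\langle x,p\rangle^2}=1+\|w\|^2-\bigl(1+\tan(d/2)\langle w,\dot\gamma(0)\rangle\bigr)^2 .$$

This is a strongly convex quadratic in $w$, because $\tan(d/2)<1$. It vanishes where $\operatorname{dist}(x,o)=d/2$, in particular at $p$ and $q$. It is nonnegative on $B\cap\{\phi=0\}$. Since $Q$ is Lipschitz on $B$ and $\phi\ge1-2\operatorname{dist}(\cdot,o)/d$, there is a constant $C'$ with $Q\ge-C'\phi$ on $B$.

Let $H_0=Q+M\langle w,E\rangle$, where $M\ge C'+2$ is so large that $H_0(x_*)\le0$. We have $\langle w,E\rangle\ge y$ wherever $y\ge0$. Hence $H_0$ satisfies the pointwise inequalities required of $H$.

Along a unit-speed geodesic $x(s)$, one has $w''=-2w'\langle\dot x,p\rangle/\langle x,p\rangle$. Consequently, for some $c,C>0$,

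$$\operatorname{Hess}H_0(V,V)\ge c\|V\|^2-C\|V\|\,|\mathrm dH_0(V)|\qquad\text{on }B .$$

For sufficiently large $M'\ge1$, the function $H=\exp(M'H_0)-1$ therefore has uniformly positive Hessian on $B$. It has the same sign as $H_0$, and $H\ge H_0$ wherever $H_0\ge0$. ∎

*Proof of the lower bound in Theorem 5.1.*

*Step 1: the perturbed signed distance.* Let $r=\arcsin y$. Write tangent vectors as $V=b\operatorname{grad}r+Z$ with $Z\perp\operatorname{grad}r$. Then $\operatorname{Hess}r(V,V)=-\tan r\,\|Z\|^2$.

Choose $Y\in\operatorname{span}\{p,q\}$ with $\langle p,Y\rangle=1$ and $\langle q,Y\rangle=0$, and put $\psi(x)=\langle x,Y\rangle/\cos r$. This function is smooth on $B$ and constant along geodesics normal to $\{y=0\}$. In particular, $\psi(q)=0$ and $\psi(x_*)=1$. Since $r\psi$ is affine along those geodesics, the product rule gives a constant $C_1>0$ with

$$|\operatorname{Hess}(r\psi)(V,V)|\le C_1\bigl(|r|\,\|Z\|^2+|b|\,\|Z\|\bigr).$$

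For small $\eta>0$, set $\tau=1/(2C_1^2\ln(1/\eta))$ and define the $C^2$ function

$$g=r+\tau\,r\psi+C_1^2\tau^2k_\eta(|r|).$$

We have $\tau^2k_\eta'(|r|)=O(\tau)$ and

$$C_1\tau|b|\,\|Z\|\le\frac{C_1^2\tau^2b^2}{|r|+\eta}+\frac{|r|+\eta}4\,\|Z\|^2 .$$

It follows that

$$\operatorname{Hess}g(V,V)\ge\Bigl[-\tan r-\Bigl(\frac14+O(\tau)\Bigr)|\tan r|-\frac\eta4\Bigr]\|Z\|^2 .$$

Thus $\operatorname{Hess}g\ge-(C_2y_++\eta)$ for small $\eta$, where $C_2=2/\cos R$.

Fix $C_3$ with $C_3\operatorname{Hess}\operatorname{dist}^2(\cdot,p)\ge C_2+1$ on $B$. Put $h=\eta^{\alpha-1}/C_2$ and

$$f_0=h\bigl(g+C_3\eta\operatorname{dist}^2(\cdot,p)\bigr).$$

Then

$$\operatorname{Hess}f_0\ge C_2h(\eta-y_+). \tag{5.2}$$

*Step 2: restoring convexity.* Define

$$f=f_0+\max\{0,\ F-C_2hy_+,\ H\}.$$

We verify the hypothesis of Lemma 2.1(2) at an arbitrary point of $B$. If $H$ attains the maximum, then $f_0+H$ touches $f$ from below, and its Hessian is at least $c_0-C_2h>0$ for small $\eta$. Otherwise, Lemma 5.3(2) shows that $y\le0$ or $0<y<\phi$, and two cases remain.

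- The maximum is $0$. Then either $y\le0$, or $y\le y/\phi\le(C_2h)^{1/(\alpha-1)}=\eta$. The function $f_0$ touches $f$ from below, and its Hessian is nonnegative by (5.2).
- The maximum is $F-C_2hy_+>0$. Then $0<y<\phi$, and $f_0+F-C_2hy$ touches $f$ from below. Its Hessian is at least $C_2h(\eta-y)+C_2hy>0$.

Hence $f$ is convex. Its Lipschitz constant has a bound $L\ge1$ that is independent of $\eta$.

*Step 3: the defect.* The maximum in the definition of $f$ vanishes at $p$, $q$ and $x_*$. Since $f_0$ touches the convex function $f$ from below at $q$,

$$X=\operatorname{grad}f_0(q)=hE+2C_3h\eta d\,v\in\partial f(q).$$

Its linearization error is $e=C_3h\eta d^2=(C_3d^2/C_2)\,\eta^\alpha$, which takes every small positive value. Moreover, $f(p)=0$ and $g(x_*)=-R-\tau R/2+O(\tau^2)$. Therefore

$$\Delta(-RE)=-hR-f(x_*)=h\tau\Bigl(\frac R2+o(1)\Bigr)\ge c\,\frac{e^\mu}{\ln(1/e)} .$$

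Dividing $f$ and $X$ by $L$ gives an $e$-admissible pair and completes the proof. ∎

## 6 The Bundle Method Without Curvature Remainders

We now consider the RCBM of [3] with $\varrho=0$ and without a stopping test.

**Algorithm 1.** Choose $p^0=q^0\in\operatorname{int}\operatorname{dom}f$, $X_0\in\partial f(q^0)$ and $m,\beta\in(0,1)$. Set $J^0=\{0\}$. For $k=0,1,\dots$:

1. For $j\in J^k$, let $e_j^k$ be the linearization error of $X_j$ at $p^k$. Choose convex weights $\lambda_j$ that minimize $w^k=\frac12\|g^k\|^2+\bar e^k$, where $g^k=\sum_j\lambda_j\mathrm P_{p^k\leftarrow q^j}X_j$ and $\bar e^k=\sum_j\lambda_je_j^k$. Set $\xi^k=-\|g^k\|^2-\bar e^k$.
2. Take the largest $t^k\in\{1,\beta,\beta^2,\dots\}$ for which $q^{k+1}=\exp_{p^k}(-t^kg^k)$ lies in $\operatorname{int}\operatorname{dom}f$ and has distance $t^k\|g^k\|$ from $p^k$. Choose $X_{k+1}\in\partial f(q^{k+1})$.
3. If $f(q^{k+1})\le f(p^k)+mt^k\xi^k$, set $p^{k+1}=q^{k+1}$ (serious step). Otherwise, set $p^{k+1}=p^k$ (null step).
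4. Set $J^{k+1}=\{j\in J^k:\lambda_j>0\}\cup\{k+1\}$.

The transported cuts need not be lower bounds for $f$. Nevertheless, Corollary 3.5 allows the classical argument of [5, Chapter 6.7], also followed in [3], to go through.

**Theorem 6.1.** Suppose that $\{f\le f(p^0)\}$ is a compact subset of $\operatorname{int}\operatorname{dom}f$, and that one of the following holds:

1. Assumption 3.1 is satisfied, and $f$ is Lipschitz on $\operatorname{dom}f$;
2. $\mathcal M$ is a Hadamard manifold, and $f\colon\mathcal M\to\mathbb R$ is convex.

Then Algorithm 1 satisfies $f(p^k)\to\min f$, and every accumulation point of $(p^k)$ minimizes $f$.

*Proof.* Let $L_0$ bound the subgradients on the initial sublevel set. At $k=0$ and after each serious step, the bundle contains a subgradient at $p^k$, so $w^k\le L_0^2/2$. Null steps do not increase $w^k$. Hence $\|g^k\|\le L_0$ for all $k$.

By compactness, $t^k\ge t_{\min}>0$, and the trial points are bounded. In both cases there is thus an $L$ with $\|X_j\|\le L$ for all $j$. In case 2, we restrict $f$ to a closed ball containing the sublevel set and the trial points, so that Assumption 3.1 holds. Corollary 3.5 gives, for every $N$,

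$$f(p^k)-\min f\le\delta\|g^k\|+2^{N-1}\bar e^k+L\delta\bigl(\exp(4\Lambda\delta^2/N)-1\bigr). \tag{6.1}$$

Since $f(p^k)$ is non-increasing and $N$ is arbitrary, it suffices to prove $\liminf w^k=0$.

A serious step decreases $f$ by at least $mt_{\min}w^k$. This settles the case of infinitely many serious steps.

Otherwise, all late steps are null steps. For such a step, put $Y=\mathrm P_{p^k\leftarrow q^{k+1}}X_{k+1}$ and $e'=e_{k+1}^{k+1}$. Then

$$-t^k\langle Y,g^k\rangle-e'=f(q^{k+1})-f(p^k)>mt^k\xi^k .$$

As $t^k\le1$ and $e'\ge0$, this implies $\langle Y,g^k\rangle+e'<m|\xi^k|$. Give weight $s\in(0,1]$ to the new cut, and multiply the previous weights by $1-s$. Using $|\xi^k|\ge w^k$, we obtain

$$w^{k+1}\le w^k-s(1-m)w^k+2L^2s^2 .$$

The limit of the eventually non-increasing sequence $(w^k)$ is therefore at most $2L^2s/(1-m)$ for every such $s$, so it is zero. The claim about accumulation points follows from continuity. ∎

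**Remark 6.2.** After a null step, the RCBM runs an additional loop, whose termination is reported in [3] as a numerical observation. By (1.1), this loop shortens $t$ as long as the trial point $q=\exp_p(-tg)$ and its subgradient $X$ satisfy

$$mt\xi\ge f(q)-f(p)-\varrho\|X\|\operatorname{dist}(p,q).$$

For $\varrho=0$, the loop is never entered. For $\varrho>0$, it can be infinite. Take $f=\operatorname{dist}(\cdot,o)$ on the ball of radius $2$ about $o$ in the hyperbolic plane, so that $\varrho=4\coth4-1>3$. If $\operatorname{dist}(p^0,o)=1/4$, the first step is a null step with $\xi=-1$. The right-hand side above is then at most $-t$ for every $t\in(0,1]$. Theorem 6.1 removes the need for this loop.

By Corollary 3.5, the stopping test $-\xi^k\le\mathrm{tol}$ guarantees $f(p^k)-\min f=O(1/\ln(1/\mathrm{tol}))$. The next result shows that this cannot be improved for general bundles. It is set on $\mathbb H^2\times\mathbb R$, which up to scaling is the manifold of positive definite $2\times2$ matrices.

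**Proposition 6.3.** There are a compact convex set in $\mathbb H^2\times\mathbb R$, an interior point $\hat p$, and a constant $c>0$ with the following property. For every small $e>0$, some $3$-Lipschitz convex function $\hat f$ on this set has a bundle of two subgradients with $-\xi\le e$ at $\hat p$, although

$$\hat f(\hat p)-\min\hat f\ge\frac c{\ln(1/e)} .$$

*Proof.* Take $f$ and $E$ from Lemma 4.3 on $\mathbb H^2$, and let $x_*=\exp_p(RE)$. On $B\times[-2R,2R]$, define

$$\hat f(x,s)=\max\{f(x)-f(p)-s,\ \operatorname{dist}(x,x_*)-R+s\}.$$

At $\hat p=(p,0)$ both terms vanish, and $(-E,1)$ is a subgradient. At $(q,-R)$ the first term is active, and $(E,-1)$ is a subgradient with linearization error $e$ at $\hat p$.

Equal weights give $g=0$ and $\bar e=e/2$. The optimal weights therefore satisfy $-\xi\le2w\le e$. On the other hand,

$$\min_s\hat f(x_*,s)=\tfrac12\bigl(f(x_*)-f(p)-R\bigr)\le-\frac c{\ln(1/e)}$$

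by Lemma 4.3. ∎

**Remark 6.4.** The logarithm is specific to parallel transport. For an $e$-admissible pair with $0<e\le1$, let $\tilde X$ be the gradient at $p$ of the smooth minorant $x\mapsto f(q)+\langle X,\log_qx\rangle$. Taylor expansion and convexity give

$$s\bigl(f(\exp_pu)-f(p)\bigr)\ge s\langle\tilde X,u\rangle-e-Cs^2\qquad\text{for }s\in(0,1],\ \|u\|\le R .$$

Taking $s=\sqrt e$ shows that $\tilde X$ is an $O(\sqrt e)$-subgradient at $p$. By Theorems 4.1 and 5.1, this is asymptotically better than the worst case of parallel transport, both in hyperbolic space and on the sphere.

## 7 Conclusion

The linearization error alone controls a parallelly transported subgradient. The worst-case dependence is linear in flat space and logarithmic in negative curvature, with the constant $R\mathcal A^2/4$. On the sphere it is a power with exponent $d^2/\pi^2$, divided by a logarithm. It follows that the convex bundle method needs neither curvature remainders nor a null-step line search to converge in objective value.

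Some questions remain open. For Hadamard manifolds outside the additional hypothesis of Theorem 4.1, we have only the upper bound. For Algorithm 1, we have not proved convergence of the entire sequence of iterates when the minimizer is not unique. Finally, Proposition 6.3 concerns the information contained in a bundle and does not give a lower bound on iterations, so Algorithm 1 might still have polynomial complexity.

## Appendix A. Hessians in Fermi Coordinates

We use the coordinates $(t,y\theta)$ and the notation $V=(a,\ b\theta+y\zeta)$ and $r^2=a^2+\|\zeta\|^2$ from the proof of Lemma 4.3.

**Lemma A.1.** The following hold at points of $B$ with $y>0$.

1. $\operatorname{Hess}y(V,V)=y\,Q(a,\zeta)$, where the quadratic form $Q$ depends continuously on $(t,\theta,y)$. It extends continuously to $y=0$ with value $\kappa(t,\theta)a^2+\|\zeta\|^2$. It is positive definite for all $y\ge0$ whenever $\kappa(t,\theta)>0$.
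2. For every smooth $\phi(t,\theta)$, there is a constant $C_1$ such that
$$|\operatorname{Hess}(y\phi)(V,V)-2\phi_tab|\le C_1y(r^2+r|b|).$$

*Proof.* (1) Let $c(s)=\exp_{\gamma(t)}(s\theta)$, and let $J$ be the Jacobi field along $c$ with $J(0)=av$ and $J'(0)=\zeta$. Then $V=J(y)+b\dot c(y)$. The vector $\dot c=\operatorname{grad}y$ lies in the kernel of $\operatorname{Hess}y$, and $\langle J'(0),J(0)\rangle=0$. Thus

$$\operatorname{Hess}y(V,V)=\langle J'(y),J(y)\rangle=\int_0^y\bigl(\|J'\|^2-\langle\mathrm{Rm}(J,\dot c)\dot c,J\rangle\bigr)\,\mathrm ds .$$

The integrand is continuous and nonnegative, and at $s=0$ it equals $\|\zeta\|^2+\kappa a^2$. Taking $Q$ to be its mean value over $[0,y]$ proves the claims.

(2) The function $\Psi=y\phi$ is positively homogeneous of degree one in $w=y\theta$. Hence its first derivatives are bounded, and

$$\Psi_{tt}=O(y),\qquad D_w\Psi_t=O(1),\qquad D_w\Psi_t(\theta)=\phi_t,$$

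$$D_w^2\Psi=O(1/y),\qquad D_w^2\Psi(\theta,\cdot)=0 .$$

Its coordinate Hessian in the direction $V$ is therefore $2\phi_tab+O(yr^2)$.

The Christoffel symbols $\Gamma$ of Fermi coordinates vanish on $\gamma$, so they are $O(y)$ on $B$. Moreover, $\Gamma((0,\theta),(0,\theta))=0$ at $(t,y\theta)$, because radial lines are geodesics. Thus $\Gamma(V,V)=O(y(r^2+r|b|))$, which proves the estimate. ∎
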